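# The Limits of ASK-NN: Exactly How Unbalanced the Samples of a Nearest-Neighbor Test Can Be

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymmetric nearest-neighbor test ASK-NN was proposed for comparing a reference sample with a query sample of very different length. Its consistency, like that of the Schilling–Henze and Friedman–Rafsky tests, is proved only for proportional sample sizes. We determine exactly how far this assumption can be relaxed. With $n_1$ reference points, $n_2$ query points, $n=n_1+n_2$ and $k=o(n)$ neighbors, ASK-NN is consistent against all fixed alternatives if and only if $kn_1^2/n\to\infty$ and $\liminf n_2/n>0$. If $n_2/n\to0$, however slowly, there is a fixed pair of smooth densities against which its power tends to zero along a subsequence. The Schilling–Henze test and, for $d\ge2$, the Friedman–Rafsky test are universally consistent only for comparable sample sizes. For fixed $k$ and positive $s$-Hölder densities on the cube in $\mathbb R^d$, the exact requirement on the query is $n_2\gg n^{\max(2/3,\,1-2s/d)}$. The nearest-neighbor results follow from necessary and sufficient conditions for every weighting of the two within-sample edge counts.

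## 1 Introduction

Hallucinations of a language model can be sought by comparing the hidden states of its response with those of its prompt. The resulting two-sample problem is often very unbalanced, since a retrieved context may be much longer than the answer. For this setting, Zakharov, Oblovatny and Zaytsev (2026) proposed ASK-NN, which counts the edges of the pooled $k$-nearest-neighbor ($k$-NN) graph that join two reference points. They prove consistency against every fixed alternative when $n_1/n\to\tau\in(0,1)$.

That hypothesis, inherited from Henze (1988), excludes the extreme imbalance that motivates the test. We show that on one side it cannot be weakened. When the query is short, ASK-NN compares a small excess of query–query edges with the total in-degree of the query points. If the query points attract slightly more than their share of edges, the evidence is erased.

We make three contributions.

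- **The exact range of universal consistency.** For every convex combination of the two within-sample counts and every $k=o(n)$, we give a necessary and sufficient condition (Theorem 3.5). In particular, the one-sided count should be taken in the *smaller* sample, whichever is the reference.
- **Sharp thresholds for smooth densities.** For fixed $k$ we give the corresponding condition on each Hölder class (Theorem 3.8). Smoothness beyond Lipschitz does not help. For Lipschitz densities the threshold is $n^{2/3}$ up to dimension six and $n^{1-2/d}$ above it.
- **Explicit failures and related tests.** The power tends to zero along the whole sequence for Gaussian scale alternatives. With one heavy-tailed nuisance coordinate, this happens even at $n_2\sim n/\log^2n$ (Theorem 4.1). Neither the minimum spanning tree nor a two-sided rejection rule restores universal consistency (Theorems 4.2 and 4.3).

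## 2 Related works

**Graph-based and nearest-neighbor tests.** Consistency of the symmetric $k$-NN test is due to Schilling (1986) and Henze (1988). Henze and Penrose (1999) proved it for the test of Friedman and Rafsky (1979). Kanekar (2025) and Athreya et al. (2026) allow $k=o(n)$, for directed and undirected graphs respectively. All these theorems assume a limiting sample proportion in $(0,1)$.

**Unequal sample sizes.** The closest works are Chen, Dou and Qiao (2013) and Chen, Chen and Su (2018). The first reports that nearest-neighbor tests lose power under imbalance, and builds a different, subsampled test that stays consistent as the size ratio diverges. The second traces the loss to the variance contributed by vertex degrees and removes it by weighting; its asymptotics assume proportional sizes. Our identity (1) is a form of the decomposition used there. We know of no earlier necessary and sufficient condition on the sample sizes. Degree variance accounts for our exponent $2/3$, while the stronger obstructions come from the mean of the degrees.

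**Loss of power.** Chen and Friedman (2017) observed that in high dimension a dispersed sample finds its neighbors in a concentrated one. Sarkar, Biswas and Ghosh (2020) show that the power can vanish as $d\to\infty$, and Chen (2026) studies balanced samples with $d\asymp\log n$. Bhattacharya (2020) and Kanekar (2025) study the number of edges from the first sample to the second, which equals $kn_1$ minus the ASK-NN statistic. For proportional sizes, they find a drift, of order $n^{-2/d}$ at fixed $k$, that can destroy power against *local* alternatives. In this paper both the dimension and the alternative are fixed. Hiding one hard piece at each of many scales is a classical device in lower bounds (Devroye, 1983).

## 3 Methods

### 3.1 Hypothesis testing problem

The reference points $X_1,\dots,X_{n_1}$ and query points $Y_1,\dots,Y_{n_2}$ are independent, with densities $f,g$ and laws $F,G$ on Euclidean $\mathbb R^d$. A *design* specifies $n_1$, $n_2$, $k$ and a weight $w\in[0,1]$ for infinitely many values of $n=n_1+n_2$. We always assume
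$$\min(n_1,n_2)\to\infty,\qquad 1\le k=o(n).$$
A test is *universally consistent* if its power tends to one for every fixed pair of densities with $F\ne G$. We write $u\ll v$ for $u=o(v)$. Positive constants $c,C$ do not depend on $n$, and inequalities are asserted for large $n$.

### 3.2 Nearest-neighbor based statistics

Draw an edge from each pooled point to each of its $k$ nearest neighbors. Let $R_1$ and $R_2$ count the edges within the $X$- and $Y$-samples, and put
$$T=wR_1+(1-w)R_2 .$$
Fix $\alpha\in(0,1/2)$. A star denotes uniformly random relabeling of the pooled points. The *permutation* calibration rejects when $\mathbb P^*(T^*\ge T)\le\alpha$. The *normal* calibration rejects when $T\ge\mathbb E^*T^*+z_{1-\alpha}(\mathbb V^*T^*)^{1/2}$. All results hold for both.

Let $m=\min(n_1,n_2)$, $N=n-m$ and $\mu=km^2/n$. Let $a$ be the weight of the larger sample: $a=w$ if $n_1\ge n_2$, and $a=1-w$ otherwise.

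| Test | All densities, $k=o(n)$ | Positive $s$-Hölder densities, fixed $k$ |
|---|---|---|
| ASK-NN, $w=1$ | $kn_1^2\gg n$ and $\liminf n_2/n>0$ | $n_1\gg\sqrt n$ and $n_2\gg n^\rho$ |
| Schilling–Henze, $w=1/2$ | $\liminf m/n>0$ | $m\gg n^\rho$ |
| Chen–Chen–Su, $w=n_2/n$ | $km^2\gg n$ | $m\gg\sqrt n$ |
| Smaller sample only, $a=0$ | $km^2\gg n$ | $m\gg\sqrt n$ |

*Table 1. Necessary and sufficient conditions for consistency, from Theorems 3.5 and 3.8. Here $0<s\le1$ and $\rho=\max(2/3,1-2s/d)$.*

By splitting the design into two subsequences and exchanging the samples on one of them, **we assume in all proofs that the $X$-sample is the larger**. Write $\deg$ for in-degree, $R=R_2$, and
$$H=\sum_{j=1}^m(\deg Y_j-k)=\#\{X\to Y\text{ edges}\}-\#\{Y\to X\text{ edges}\}.$$
There are $H+km-R$ edges from $X$ to $Y$, so
$$T=ak(N-m)+W,\qquad W=R-aH. \tag{1}$$
By Stone's (1977) lemma, all in-degrees are at most $\gamma k$, where $\gamma\ge1$ depends only on $d$.

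### 3.3 Distribution under $H_0$

**Proposition 3.1.** *The test rejects if $W\ge\mu+C(\sqrt\mu+\mu/\sqrt m+ak\sqrt m)$, where $C=C(d,\alpha)$. It accepts if*
$$R\le a\,(H-2\gamma k\sqrt m). \tag{2}$$

*Proof.* Proposition 3.1 of Zakharov et al. (2026), applied to the $Y$-sample, gives $\mathbb E^*R^*=\mu_0:=km(m-1)/(n-1)\le\mu$ and
$$\mathbb V^*R^*=\frac{km(m-1)N}{(n-1)(n-2)(n-3)}\Big((m-2)c_n+(N-1)\Big(1+v_n-\frac{2k}{n-1}\Big)\Big).$$
Here $c_n=(nk)^{-1}\sum_z(\deg z-k)^2\le\gamma^2k$, and $v_n\le1$ is the fraction of reciprocated edges. Thus $\mathbb V^*R^*\le C(\mu+\mu^2/m)$. Sampling without replacement gives $\mathbb E^*H^*=0$ and $\mathbb V^*H^*\le\gamma^2k^2m$. The first claim follows from Chebyshev's inequality.

Under (2) we have $W\le0<\mu_0$, so the normal calibration accepts. Also, with $\mathbb P^*$-probability at least $3/4$,
$$W^*\ge-aH^*\ge-2a\gamma k\sqrt m\ge W.$$
So the permutation calibration accepts too. ∎

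### 3.4 Behavior under alternatives

For a Borel set $A$, let $H_A=\sum_j1\{Y_j\in A\}(\deg Y_j-k)$.

**Proposition 3.2.** *Let $M\ge1$ be a constant.*

1. *If $g\le Mf$ on $A$, or if $N\le Mm$, then $\mathbb VH_A\le Ck^2m$.*
2. *If $g\le Mf$, then $\mathbb ER\le4M^2\mu$ and $\mathbb VR\le C(\mu+\mu^2/m)$.*
3. *If $g\le Mf$ and $a\,\mathbb EH/(\mu+ak\sqrt m)\to+\infty$, then the power tends to zero.*

*Proof.* Consider a multiset of at most $S$ ordered $\ell$-tuples of distinct points, determined by the unlabeled pooled sample. Under either hypothesis of part 1,
$$\mathbb E\,\#\{\text{tuples consisting of }Y\text{-points in }A\}\le(Mm/N)^\ell S. \tag{3}$$
This is trivial if $N\le Mm$. Otherwise, the left side is at most $m^\ell M^\ell$ times the expected multiplicity of $(Y_1,\dots,Y_\ell)$ when these $\ell$ points are drawn from $f$ instead. They are then exchangeable with the $X$-points, so that expectation is at most $S/N^\ell$.

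The Efron–Stein inequality gives $\mathbb V\Phi\le\sum_z\mathbb E(\Phi-\Phi^{(z)})^2$, where $\Phi^{(z)}$ is computed without the point $z$. Deleting $z$ removes or creates a set $\mathcal E_z$ of at most $(2\gamma+1)k$ edges.

The change in $H_A$ is at most the number of endpoints of edges in $\mathcal E_z$ that are $Y$-points in $A$, counted with multiplicity. Its square is at most $Ck$ times that number. Applying (3) with $\ell=1$ and $S=Cnk$ proves part 1.

The squared change in $R$ is at most the number of ordered pairs of edges in $\mathcal E_z$ whose endpoints are all $Y$-points. At most $Ck$ pairs in $\mathcal E_z$ span two points, and at most $Ck^2$ span three or more. So (3) with $\ell=2,3$ gives
$$\mathbb VR\le Cn\big(k(m/n)^2+k^2(m/n)^3\big)=C(\mu+\mu^2/m).$$
Applying (3) to all $nk$ edges bounds $\mathbb ER$.

In part 3, Chebyshev's and Markov's inequalities show that (2) holds with probability tending to one. ∎

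**Proposition 3.3.** *Suppose that $m/n\to\varepsilon\in[0,1/2]$, and that $k$ is constant or tends to infinity. Put $p=(1-\varepsilon)f+\varepsilon g$ and $J=\int_{\{g>0\}}g^2/p\in[1,\infty]$.*

1. *If $g/f$ is bounded, then $\liminf\mathbb ER/\mu\ge J$.*
2. *If $\mu\to\infty$, then $\mathbb P(R\ge J'\mu)\to1$ for every $J'<J$.*
3. *If $J<\infty$, then $H=o_P(km)$.*

*Proof.* Let $h=(k/n)^{1/d}$ and let $V_d$ be the volume of the unit ball. Set $\psi(t)=\mathbb P(\mathrm{Poisson}(kt)<k)$ for constant $k$, and $\psi(t)=1\{t<1\}$ otherwise. In both cases $\int_0^\infty\psi=1$.

Condition on $Y_1=y$, where $y$ is a Lebesgue point of $f$ and $g$ with $p(y)>0$. A point at $y+hz$ sends an edge to $y$ when $B(y+hz,h|z|)$ contains fewer than $k$ of the other points. That count is a sum of independent indicators with mean $k(p(y)V_d|z|^d+o(1))$. Hence the edge probability tends to $\psi(p(y)V_d|z|^d)$ for almost every $z$.

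Also $f(y+hz)\to f(y)$ and $g(y+hz)\to g(y)$ in $L^1_{\rm loc}(dz)$. The expected numbers of edges of length at most $Lh$ entering $y$ from the two samples are therefore
$$k\frac Nn\big(f(y)I_L+o(1)\big)\quad\text{and}\quad k\frac mn\big(g(y)I_L+o(1)\big), \tag{4}$$
where $I_L=\int_{|z|\le L}\psi(p(y)V_d|z|^d)\,dz$ increases to $1/p(y)$ as $L\to\infty$. Fatou's lemma gives part 1.

If $g/f$ is bounded, part 2 follows from part 1 and Proposition 3.2. In general, draw $\lceil(1+2\delta)N\rceil$ points from $(f+\delta g)/(1+\delta)$. They can be coupled to contain the $X$-sample with probability tending to one, and enlarging the $X$-sample can only decrease $R$. The bounded case thus gives part 2 with $p$ replaced by
$$p_\delta=(1-\varepsilon)\frac{1+2\delta}{1+\delta}(f+\delta g)+\varepsilon g.$$
Let $\delta\downarrow0$ and use monotone convergence.

In part 3, $p>0$ holds $G$-almost everywhere. Cover $\mathbb R^d$ by finitely many solid cones at $y$ of angular diameter less than $\pi/3$. If each contains $k$ other points within distance $Lh$, no longer edge enters $y$. Each of these counts has mean at least $cp(y)L^dk$, so the limit superior of the failure probability tends to zero as $L\to\infty$. With (4) and $\deg Y_1\le\gamma k$, this gives $\mathbb E[\deg Y_1\mid Y_1=y]/k\to1$. Hence $\mathbb EH_A=o(km)$ for every $A$.

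If $\varepsilon>0$, apply Proposition 3.2(1) with $A=\mathbb R^d$. If $\varepsilon=0$, apply it with $A=\{g\le Mf\}$. Then $\mathbb E|H-H_A|\le\gamma km\,G(A^c)$, and $G(A^c)\to0$ as $M\to\infty$. ∎

### 3.5 Consistency

We now show that $H/(km)$ can tend to zero arbitrarily slowly. Let $\phi$ be a $C^\infty$ density supported in $B(0,1/100)$. For $i\ge1$, *cell* $i$ consists of two balls of radius $1/100$: a *core* centered at $x_i=10ie_1$ and a *satellite* centered at $x_i'=x_i+(-1)^ie_d$. For a probability vector $(q_i)$, set
$$g=\sum_iq_i\phi(\cdot-x_i),\qquad f=(1-\eta)g+\eta\sum_iq_i\phi(\cdot-x_i'),\qquad\eta=\frac1{8L}, \tag{5}$$
where $L$ is a large absolute constant. These densities are smooth and distinct, and $g\le2f$. The query lies entirely in the cores, and a sparsely occupied satellite must send edges to its core.

**Proposition 3.4.** *For every design and every sequence $b_n\to0$, there is a pair (5) with $\mathbb EH\ge b_nkm$ for infinitely many $n$.*

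*Proof. One stage.* Fix a finitely supported $(q_i)$ and $0<\beta<q_1$. Move mass $\beta$ from cell 1 and spread it evenly over $\lceil\beta n/(Lk)\rceil$ consecutive unused cells. We claim that, for large $n$,
$$\mathbb EH\ge\kappa\beta km,\qquad\kappa=1/(200L). \tag{6}$$

Condition on which ball contains each point. Let $K$ be the number of other points in the core of $Y_1$, and $S$ the number in its satellite. The $K+1$ core points are conditionally i.i.d., so they have the same expected in-degree. If $K\ge k$, they send all their edges to one another and receive $S(k+1-S)_+$ edges from the satellite. The conditional mean of $\deg Y_1-k$ is therefore at least
$$\frac{S(k+1-S)_+}{K+1}\,1\{K\ge k\}-k\,1\{K<k\}.$$

Given that $Y_1$ lies in one of the finitely many old cells, this has mean at least $-o(k)$, because $k=o(n)$.

Given that $Y_1$ lies in a new cell, $S$ is binomial with mean in $[k/17,k/8]$. Hence
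$$\mathbb E[S(k+1-S)]\ge\mathbb ES\,(k-\mathbb ES)\ge k^2/20,$$
while always $S(k+1-S)_+\le k^2$. Moreover $\mathbb EK\in[Lk/2,Lk]$. By Chernoff's bound, $k\le K\le2Lk$ except with probability $\delta_L=2e^{-L/16}$. The mean of $\deg Y_1-k$ in a new cell is thus at least
$$k\Big(\frac{1/20-\delta_L}{3L}-\delta_L\Big)\ge2\kappa k$$
for large $L$. This proves (6).

*Iteration.* Start with $q_1=1$ and $\nu_0=1$. At stage $j$, take $\beta_j=2^{-j-1}\nu_{j-1}^{-2}$. Perform the step at a size $n=\nu_j>\nu_{j-1}$ so large that (6) holds and $\kappa\beta_j\ge b_n+2\gamma/n$. The mass vectors converge, and $q_1\ge1/2$ throughout. Later stages move total mass at most $\nu_j^{-2}$. They change the law of the sample of size $\nu_j$ by at most $1/\nu_j$ in total variation, and hence $\mathbb EH$ by at most $2\gamma km/\nu_j$. ∎

We also need the Lovász local lemma (Alon and Spencer, 2016, Lemma 5.1.1). Suppose each of $b$ events is independent of the family of all but $D$ of the others and has probability at most $x(1-x)^D$. Then none occurs with probability at least $(1-x)^b$. In particular, let a symmetric relation hold between two of $m$ i.i.d. points with probability $\theta\le1/(8m)$. Taking $x=2\theta$ and $D=2m$ gives
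$$\mathbb P(\text{no two points are related})\ge e^{-2m^2\theta}. \tag{7}$$

**Theorem 3.5.** *In every dimension $d\ge1$, the test based on $T$ is universally consistent if and only if*
$$km^2/n\to\infty\qquad\text{and}\qquad a=O(m/n).$$
*If the second condition fails, there are fixed distinct $C^\infty$ densities against which the power tends to zero along a subsequence.*

*Proof. Sufficiency.* It suffices to treat subsequences as in Proposition 3.3. If $F\ne G$, then $g\ne p$, so $J>1$ by the Cauchy–Schwarz inequality. The rejection threshold in Proposition 3.1 is $(1+o(1))\mu$. We always have $|aH|\le C\mu$, and $aH=o_P(\mu)$ if $J<\infty$. Whether or not $J$ is finite, Proposition 3.3(2) gives $W\ge(1+c)\mu$ with probability tending to one.

*Necessity of the second condition.* Restrict to a subsequence with $an/m\to\infty$. Apply Proposition 3.4 with $b_n=(m/(an)+m^{-1/2})^{1/2}$, and then Proposition 3.2(3).

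*Necessity of the first condition.* Restrict to a subsequence with $\mu$ bounded, and apply Proposition 3.4 with $b_n=m^{-1/4}$. Along a further subsequence, $H\ge2\gamma k\sqrt m$ with probability tending to one. By (2), it remains to bound $\mathbb P(R=0)$ below.

Let $r(y)$ be the distance from $y$ to its $k$-th nearest $X$-point. Call $y,y'$ *close* if $|y-y'|\le\max(r(y),r(y'))$. If no two $Y$-points are close, then $R=0$. The variable $F(B(y,r(y)))$ is a uniform order statistic with mean $k/(N+1)$, and $g\le2f$. Thus $\theta=\mathbb P(Y_1,Y_2\text{ close}\mid X)$ has mean at most $4k/N$. With probability at least $1/2$ we have $m^2\theta\le16\mu$, and (7) completes the proof. ∎

### 3.6 Consistency for smooth densities

From now on $k$ is fixed and $h=n^{-1/d}$. For $0<s\le1$, let $\mathcal H_s$ be the class of densities supported on $[0,1]^d$ that are positive and $s$-Hölder on that closed cube. Define, with independent binomials,
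$$\Pi(p_1,p_2)=\mathbb P\big(\mathrm{Bin}(N-1,p_1)+\mathrm{Bin}(m-1,p_2)<k\big),$$
$$\pi(x,r)=\Pi\big(F(B(x,r)),G(B(x,r))\big),\qquad\Delta(x,y)=f(x)g(y)-f(y)g(x).$$
Counting edges in both directions gives, with $r=|x-y|$,
$$\mathbb EH=Nm\iint\Delta(x,y)\,\pi(x,r)=\frac{Nm}2\iint\Delta(x,y)\big[\pi(x,r)-\pi(y,r)\big]. \tag{8}$$

We have $-\partial_1\Pi=(N-1)\,\mathbb P(\mathrm{Bin}(N-2,p_1)+\mathrm{Bin}(m-1,p_2)=k-1)$, and similarly for $\partial_2\Pi$. Consequently:

- **(P1)** $\Pi$ is nonincreasing in each argument, and $\Pi+|\nabla\Pi|/n\le Ce^{-np_1/4}$.
- **(P2)** $-\partial_1\Pi\ge cn$ when $np_1$ stays in a compact subset of $(0,\infty)$ and $np_2$ stays bounded.

**Proposition 3.6.** *If $f,g\in\mathcal H_s$, then $|\mathbb EH|\le Cmh^{2s}$. Conversely, for every design and every $\Lambda>0$, there are distinct $f,g\in\mathcal H_s$ with $g\le2f$ and $\mathbb EH\ge\Lambda mh^{2s}$ for infinitely many $n$. For $s=1$ they can be trigonometric polynomials on the cube.*

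*Proof. Upper bound.* Call $(x,y)$ *interior* if $B(x,r)$ and $B(y,r)$ lie in the cube. For all pairs in the cube, $|\Delta|\le Cr^s$ and both balls have $F$-mass at least $cr^d$. For interior pairs their masses differ by at most $Cr^{d+s}$. By (P1), the bracket in (8) has size at most $Cr^se^{-cnr^d}$ for interior pairs and $Ce^{-cnr^d}$ otherwise. For given $y-x$, the noninterior $x$ have measure at most $Cr$. Integration gives $|\mathbb EH|\le Cm(h^{2s}+h^{1+s})$.

*Lower bound.* On the cube take $f=1+u$ and $g=1+2u$, where $u$ is periodic with mean zero and $|u|\le1/4$. Then $\Delta=u(y)-u(x)$. Let $\bar\Delta$ be the corresponding difference of the averages of $u$ over the two balls. For interior pairs, the mean value theorem writes the bracket as $\chi\bar\Delta$. Here $0\le\chi\le Ce^{-cnr^d}$, and $\chi\ge c$ for $h\le r\le2h$, with constants depending only on $d$ and $k$.

Let $\omega_1(r)$ and $\omega_2(r)$ be the suprema of $|u(x+z)-u(x)|$ and $|u(x+z)+u(x-z)-2u(x)|$ over all $x$ and $|z|\le r$. Then $|\Delta-\bar\Delta|\le\omega_2(r)$, so $2\Delta\bar\Delta\ge\Delta^2-\omega_2(r)^2$. Substituting $y=x+hz$ in (8),
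$$\frac{\mathbb EH}m\ge c\int_{1\le|z|\le2}\int_{[\frac14,\frac34]^d}\big(u(x+hz)-u(x)\big)^2dx\,dz-C\int\big(\omega_2(h|z|)^2+h|z|\,\omega_1(h|z|)\big)e^{-c|z|^d}dz.$$

Suppose that $u(x)=b\cos(2\pi\ell\,x\cdot e_1)+\tilde u(x)$, where $\ell$ is even, $\ell h\le1/4$, and $|\tilde u(x+hz)-\tilde u(x)|\le\zeta(1+|z|)$. For the cosine alone, the inner integral equals $2^{1-d}b^2\sin^2(\pi\ell h\,z\cdot e_1)$, and $\omega_i(r)\le Cb(\ell r)^i$. Therefore
$$\mathbb EH/m\ge c_1b^2(\ell h)^2-C_1\big(b^2(\ell h)^4+b\ell h^2+\zeta^2+\zeta h\big). \tag{9}$$

For $s=1$, take $b=1/4$, $\tilde u=0$ and a large fixed $\ell$. The right side is then at least $(c\ell^2-C\ell-o(1))h^2$.

For $s<1$, fix $\xi\in(0,1/8]$ with $4C_1\xi^2\le c_1/2$. For sizes $\nu_j$, put $h_j=\nu_j^{-1/d}$ and $b_j=b_0h_j^s$, and choose even $\ell_j$ with $\xi\le\ell_jh_j\le2\xi$. Set
$$u(x)=\sum_{j\ge1}b_j\cos(2\pi\ell_j\,x\cdot e_1).$$
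Since $s<1$, the $\nu_j$ can grow so fast that $\sum_{j\ge1}b_j\le1/4$, $\ell_{j+1}\ge2\ell_j$, and
$$\zeta_j:=2\pi h_j\sum_{1\le i<j}b_i\ell_i+2\sum_{i>j}b_i=o(h_j^s).$$
Splitting the series at $\ell_j=1/r$ shows that $\omega_1(r)\le Cr^s$, so $f,g\in\mathcal H_s$. At $n=\nu_j$, (9) gives $\mathbb EH/m\ge(c_1b_0^2\xi^2/2-o(1))h_j^{2s}$. It suffices to choose $b_0$ large at the outset. ∎

**Proposition 3.7.** *Suppose that $c\le f\le C$ and $g\le C$ on $B(y,2h)$. With probability bounded below, a point inserted at $y$ receives no edge. This holds for insertion into either the $X$-sample or the pooled sample.*

*Proof.* Partition the annulus $h\le|x-y|\le2h$ into a fixed number of pieces of volume $\asymp h^d$ and diameter less than $h$. With probability bounded below, $B(y,h)$ is empty and each piece contains $k+1$ $X$-points. A point in the annulus then has $k$ points closer than $y$ in its own piece. A point outside has them in the piece where its segment to $y$ enters the annulus. ∎

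**Theorem 3.8.** *For fixed $k$, the test based on $T$ is consistent against all distinct $f,g\in\mathcal H_s$ if and only if*
$$\text{(a) }\ m^2/n\to\infty,\qquad\text{(b) }\ a\,m^{-1/2}\ll m/n,\qquad\text{(c) }\ a\,n^{-2s/d}\ll m/n.$$
*The conditions with $s=1$ remain necessary if $f,g$ are restricted to trigonometric polynomials on the cube.*

*Proof. Sufficiency.* Propositions 3.2 and 3.6 give $aH=O(amh^{2s})+O_P(a\sqrt m)=o_P(\mu)$. The rejection threshold is $(1+o(1))\mu$. Apply Proposition 3.3(2) along subsequences.

*Necessity of (c), given (a) and (b).* Suppose that $m/n\le K_0ah^{2s}$ along a subsequence. Apply Proposition 3.6 with $\Lambda=18kK_0$. Along a further subsequence, $a(H-2\gamma k\sqrt m)\ge(18-o_P(1))\mu$. Proposition 3.2 gives $R\le(16+o_P(1))\mu$. By (2), the power tends to zero.

*Necessity of (a) and (b).* If either fails, then along a subsequence $\mu$ is bounded or $\mu=O(a\sqrt m)$. In both cases $\mu=O(\sqrt m)$. Take the trigonometric pair of Proposition 3.6 and a further subsequence on which $\mathbb EH\ge0$. We show that an upward fluctuation of $H$ forces acceptance with probability bounded below.

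Let $D(y)\le\gamma k$ be the number of $X$-points that send an edge to $y$ when $y$ is inserted into the $X$-sample. Say that $y,y'$ *conflict* if they are close, as in Theorem 3.5, or if some $X$-point is counted in both $D(y)$ and $D(y')$. Let $U$ count the $Y$-points that conflict with another one. A point $Y_j$ without conflicts sends no edge to the $Y$-sample and has in-degree at least $D(Y_j)$. Hence
$$R\le kU,\qquad H\ge\sum_j(D(Y_j)-k)-\gamma kU. \tag{10}$$

With probability bounded below, the $X$-sample satisfies
$$G(D=0)\ge c,\qquad\mathbb P(Y_1,Y_2\text{ conflict}\mid X)\le\frac Cn,\qquad\int Dg\ge k-\frac C{\sqrt m}. \tag{11}$$
Indeed, the first property has probability bounded below by Proposition 3.7. The other two have probability arbitrarily close to one for large $C$, by Markov's inequality and the following bounds.

- The $F$-mass of the $k$-NN ball of $X_1$ within the $X$-sample has second moment $k(k+1)/(N(N+1))$. The mean conflict probability is thus at most $4k/N+4k(k+1)/N$.
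- We have $\sum_j(D(Y_j)-k)\ge H-R$, and $\mathbb E(H-R)_-\le(\mathbb VH)^{1/2}+\mathbb ER=O(\sqrt m)$.

Fix an $X$-sample satisfying (11). For a constant $t>0$, let $Q$ draw the $Y$-points independently from
$$g_t=g\cdot\frac{1-tm^{-1/2}1\{D=0\}}{1-tm^{-1/2}G(D=0)}.$$
For large $m$ we have $g_t\le2g$ and $|g_t/g-1|\le2t/\sqrt m$. Also $\int Dg_t\ge k+(ct-C)/\sqrt m$, with $c,C$ independent of $t$.

The conflict probability under $Q$ is at most $4C/n$. Hence $Q(U\le K_1a\sqrt m)\ge c_0$ for positive constants $K_1,c_0$ independent of $t$. This follows from (7) if $\mu$ is bounded, and from Markov's inequality if $\mu=O(a\sqrt m)$.

For large $t$, Chebyshev's inequality gives
$$\sum_j(D(Y_j)-k)\ge(K_1+\gamma K_1+2\gamma)k\sqrt m$$
with $Q$-probability at least $1-c_0/2$. By (10), the acceptance event (2) has $Q$-probability at least $c_0/2$.

The likelihood ratio of $Q$ to the true conditional law has second moment at most $(1+4t^2/m)^m\le e^{4t^2}$. By Cauchy–Schwarz, the true conditional acceptance probability is at least $e^{-4t^2}c_0^2/4$. ∎

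## 4 Examples and related tests

### 4.1 Gaussian benchmarks

Zakharov et al. (2026) report that ASK-NN performs best when a Gaussian query is more dispersed than the reference. We consider a short query that is less dispersed.

**Theorem 4.1.** *Fix $k$, $\sigma\in(0,1)$ and $w\in\{1/2,1\}$. The power tends to zero in each of the following cases.*

1. *$d\ge7$, $F=\mathcal N(0,I_d)$, $G=\mathcal N(0,\sigma^2I_d)$, and $n^{4/d}\ll n_2\ll n^{1-2/d}$.*
2. *$d\ge2$, $F=\lambda\otimes\mathcal N(0,I_{d-1})$ and $G=\lambda\otimes\mathcal N(0,\sigma^2I_{d-1})$, where $\lambda(t)=\delta\,t^{-1}(\log t)^{-1-\delta}1\{t\ge e\}$ for some $\delta>0$, and*
$$(\log n)^{2+2\delta}\ll n_2\ll n/(\log n)^{1+\delta}.$$

*Proof.* The ratio $g/f$ is bounded. By Proposition 3.2(3), it suffices to prove $\mathbb EH\ge cmh^2$ in case 1 and $\mathbb EH\ge cm(\log n)^{-1-\delta}$ in case 2.

Write $x=(t,\xi)$ and $y=(t',\xi')$, omitting $t,t'$ in case 1. Exchanging $\xi$ and $\xi'$ preserves $r$ and reverses the sign of $\Delta$. The first form of (8) becomes
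$$\mathbb EH=Nm\iint_{|\xi|>|\xi'|}\Delta(x,y)\big[\pi((t,\xi),r)-\pi((t,\xi'),r)\big].$$
Here $\Delta\ge0$, because the Gaussian likelihood ratio decreases in $|\xi|$. The isotropic Gaussian measure of a ball strictly decreases with the norm of its center. Applying this to each slice and using (P1) shows that the bracket is nonnegative. We may therefore restrict the integral.

In case 1, take $1\le|x|\le2$ and $y=x+hz$, with $|z|\le2$ and $z\cdot x\le-|x|$. Taylor expansion gives $\Delta\ge ch$ and $F(B(y,r))-F(B(x,r))\ge ch^{d+1}$. By (P1) and (P2), the bracket is at least $ch$. The region has measure $\asymp h^d$, so $\mathbb EH\ge cmh^2$.

In case 2, put $t_n=n/(\log n)^{1+\delta}$, so that $\lambda\asymp1/n$ on $[t_n/2,3t_n]$. Take $t\in[t_n,2t_n]$, $|t'-t|\le1$, $|\xi'|\le1$ and $2\le|\xi|\le3$. Then $\Delta\ge cn^{-2}$. The masses of both balls are $\asymp1/n$, and their $F$-masses differ by at least $c/n$. The bracket is thus at least $c$, and $\mathbb EH\ge cmt_n/n$. ∎

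### 4.2 The minimum spanning tree test

The Friedman–Rafsky test rejects when few edges of the pooled minimum spanning tree join the two samples. We again allow either calibration.

**Theorem 4.2.** *For $d\ge2$, the Friedman–Rafsky test is universally consistent if and only if $\liminf m/n>0$. Otherwise its power against some fixed pair of distinct $C^\infty$ densities tends to zero along a subsequence.*

*Proof.* Suppose first that $n_1/n\to\tau\in(0,1)$. Henze and Penrose (1999) show that the number of cross edges divided by $n$ converges to
$$2\tau(1-\tau)\int\frac{fg}{\tau f+(1-\tau)g},$$
which is below the null value $2\tau(1-\tau)$ when $F\ne G$. Degrees in the tree are bounded in terms of $d$, so the permutation variance is $O(n)$. Sufficiency follows along subsequences.

Now let $m/n\to0$. Let $R$ count the tree edges within the $Y$-sample, and put $H=\sum_j(\deg Y_j-2+2/n)$, using degrees in the tree. The test rejects for large $R-H/2$. Deleting a point keeps all tree edges not incident to it, so it changes a bounded number of edges. The proofs of (2) and Proposition 3.2 therefore apply with $k=1$ and $a=1/2$. It remains to prove (6), after which the iteration and the conclusion are unchanged.

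Kruskal's algorithm connects each occupied core internally before joining it to anything else. If $e$ tree edges leave the core of $Y_1$, the average of $\deg-2$ over that core is $(e-2)/(K+1)$. Old cells thus contribute at least $-o(1)$ to $\mathbb EH/m$. So do the first and last new cells, whose masses tend to zero.

Consider any other new cell, and suppose both adjacent cores are occupied. The shortest edge across each of the two hyperplanes halfway between these cores joins two cores, because $10.02<\sqrt{101}-0.02$ and the satellites alternate sides. Both edges belong to the tree. If $S\ge1$, so does the shortest edge leaving the satellite, which ends in its core. Hence $e-2\ge1\{S\ge1\}$.

Both adjacent cores are occupied and $K\le2L$, except with probability $Ce^{-cL}$. Also $\mathbb P(S\ge1)\ge\mathbb E[S(2-S)]\ge1/20$, and always $\deg-2\ge-1$. This gives (6) for large $L$. ∎

### 4.3 Two-sided tests

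Kanekar (2025) showed that two-sided rejection removes the loss of local power caused by the drift. It does not restore universal consistency under imbalance, because the two terms of (1) can be made to cancel.

**Theorem 4.3.** *Fix $k$ and $w\in\{1/2,1\}$, and let $n_2/n\to0$. The test that rejects for large $|T-\mathbb E^*T^*|$ is not universally consistent, under either permutation or normal calibration.*

*Proof.* We tune each stage of Proposition 3.4. If no mass is moved, every ball of positive mass contains more than $k$ points, except with probability $O(e^{-cn})$. No edge then joins two balls, so exchangeability within cores gives $\mathbb EH=O(me^{-cn})$. Proposition 3.3(1), with $J=1/(1-\eta)$, yields $\mathbb EW>\mu_0$ for large $n$. If the full mass $\beta_j$ is moved, (6) and $\mathbb ER=o(m)$ yield $\mathbb EW<0$.

By continuity, moving some intermediate mass to the same cells gives $\mathbb EW=\mu_0$. Make this choice at every stage. The limiting pair satisfies $\mathbb EW=\mu_0+o(1)$ along $(\nu_j)$. Since $\mathbb VR=o(m)$,
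$$W-\mu_0=-a(H-\mathbb EH)+o_P(\sqrt m). \tag{12}$$

Let $E$ be the event that core 1 contains at least $m/4$ $Y$-points and at least $cn$ points of in-degree zero. For small $c$, its probability is bounded below, by $q_1\ge1/2$ and Proposition 3.7 applied to each $X$-point. On $E$, the mean in-degree in core 1 is at least $k$. The empirical variance of the in-degrees is therefore bounded below, both in that core and in the pooled sample.

We use Hájek's (1960) theorem twice. It implies that the standardized sum of a simple random sample from a uniformly bounded population is asymptotically normal whenever its variance diverges.

First, on $E$, the variable $H^*/\sqrt m$ is asymptotically normal with variance bounded below, while $\mathbb V^*R^*=o(m)$. For a small $c_2>0$, both calibrations therefore accept on $E\cap\{|W-\mu_0|\le c_2\sqrt m\}$.

Second, let $\mathcal F$ be generated by the unlabeled sample and the labels outside core 1, so that $E\in\mathcal F$. Since $g/f$ is constant on core 1, its $Y$-points form a simple random sample given $\mathcal F$. On $E$, the variable $(H-\mathbb E[H\mid\mathcal F])/\sqrt m$ is thus conditionally asymptotically normal, with variance bounded above and below. Proposition 3.2 gives $\mathbb E[H\mid\mathcal F]-\mathbb EH=O_P(\sqrt m)$. By (12), the acceptance event above has probability bounded below along $(\nu_j)$. ∎

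## 5 Conclusion

We have determined the full range of sample sizes to which the consistency theorem for ASK-NN extends. The reference need only be much larger than $\sqrt{n/k}$, but the query must make up a positive fraction of the data. The Schilling–Henze test and, for $d\ge2$, the Friedman–Rafsky test need a positive fraction in both samples.

Theorem 3.5 also gives a remedy. Counting edges within the smaller sample, with $k=\lceil n/m\rceil$, is universally consistent whenever $m\to\infty$. Computing this statistic requires neighbor searches from only $m$ points.

Our results concern independent observations in fixed dimension. The corresponding thresholds for dependent token sequences and for growing dimension remain open, as does the best choice of a growing $k$ on Hölder classes.
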